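# Principal Components First: A Complete Ordering of Supervised–Residual Loading Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised–Residual Dimension Reduction (SRDR) extracts $a$ partial least squares directions and then $b$ principal directions of the remaining predictor variation. It is designed to replace a simpler construction, which appends $b$ ordinary principal directions and orthogonalizes afterwards. We prove that, for a scalar or binary response, the simpler construction never has larger approximation error, whatever the covariance matrix and $(a,b)$. This is one case of a complete classification. For any two sequences of supervised and residual steps, a counting rule decides whether the first always fits at least as well as the second. If the rule fails, the ratio of their errors is unbounded. The same rule orders coefficient error, shrinkage and, at equal dimension, every residual eigenvalue. For eigenvalues $j^{-\alpha}$ and a polynomially decaying signal, SRDR has the accuracy of about $b+a^{1+2/\alpha}$ principal components, while the simpler construction has that of about $(a+b)a^{2/\alpha}$. With two responses, either construction can be arbitrarily better.

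## 1 Introduction

Regression with many correlated predictors is often carried out on a few linear combinations of them. Principal component regression (PCR) chooses these combinations by variance (Massy 1965). Partial least squares (PLS) chooses them from a Krylov space started at the predictor–response covariance (Helland 1988).

Several inequalities for these methods hold on every data set. PLS fits at least as closely as PCR with the same number of components (de Jong 1993). Its coefficient norm increases with the number of components (de Jong 1995; Goutis 1996), and its distance from the least squares solution decreases. The last two facts are properties of conjugate gradients (Hestenes and Stiefel 1952; Phatak and de Hoog 2002). Monotonicity in the number of steps extends to other matrix functions and to block methods (Frommer 2009; Zimmerling et al. 2024). All of these results compare the two pure methods, or two members of a nested sequence.

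Other methods mix the two sources of directions. Examples include continuum regression (Stone and Brooks 1990), total projection to latent structures (Zhou et al. 2010), and linear optimal low-rank projection (Vogelstein et al. 2021). The most direct mixture is the *appended space*

$$\mathcal S_{\mathrm{app}}(a,b)=\mathcal K_a+\mathcal E_b,$$

where $\mathcal K_a$ is the PLS space of order $a$ and $\mathcal E_b$ is spanned by the $b$ leading principal directions. It is an augmented Krylov space (Saad 1997), used recently for regression by Lu et al. (2026).

Zhong et al. (2026) point out that $\mathcal E_b$ may overlap $\mathcal K_a$, and that later orthogonalization need not recover the largest remaining variation. Their SRDR space $\mathcal S(a,b)$ removes $\mathcal K_a$ first and computes principal directions second. It retains at least as much variance as the appended space. Their analysis does not ask which of the two better approximates the regression function.

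We answer this question as part of a more general one. The two spaces arise from the same two kinds of step, performed in opposite orders, and there are $2^r$ ways to arrange $r$ such steps. Theorem 3.1 determines every pair of arrangements whose errors are universally ordered. For given $a$ and $b$, SRDR has the worst fit of all arrangements and the appended space has the best. De Jong's inequality compares the two extremes of this order. To our knowledge, neither the classification nor the comparison of these two mixed spaces has appeared before.

The proof identifies each arrangement with a rational Krylov space (Ruhe 1984) and establishes monotonicity in its poles, which may lie inside the spectral interval. Further results give sharp approximation rates, consequences for prediction risk, and counterexamples with two responses.

## 2 Methods

### 2.1 Problem setup

Let $X\in\mathbb R^p$ have covariance $\Sigma\succ0$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$. Let $Y$ be a scalar response or a binary class indicator. Put

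$$c=\mathrm{Cov}(X,Y)\ne0,\qquad \beta=\Sigma^{-1}c,\qquad \mathcal K_a=\mathrm{span}\{c,\Sigma c,\dots,\Sigma^{a-1}c\}.$$

For a subspace $W$ with orthonormal basis $Q$, the *compression* of $\Sigma$ to $W$ is $Q^\top\Sigma Q$. For a ridge parameter $t\ge0$, define

$$\beta_W(t)=Q(Q^\top\Sigma Q+tI)^{-1}Q^\top c,$$

$$g_W(t)=c-(\Sigma+tI)\beta_W(t),\qquad F_W(t)=c^\top\beta_W(t).$$

The argument is omitted when $t=0$. The vector $g_W$ is the covariance between $X$ and the regression residual, and $g_W(t)\perp W$. The approximation error is

$$\mathcal A(W)=(\beta-\beta_W)^\top\Sigma(\beta-\beta_W)=g_W^\top\Sigma^{-1}g_W=c^\top\beta-F_W(0).$$

For $W=\mathcal S(a,b)$, this is the quantity $\mathcal A_{a,b}$ of Zhong et al. (2026). The *residual eigenvalues* $\theta_1(W)\ge\theta_2(W)\ge\cdots$ are those of the compression of $\Sigma$ to $W^\perp$.

The same definitions apply to sample moments restricted to the row space of the centered design $X_c$. In that case $p$ is replaced by $\mathrm{rank}(X_c)$, and $n\mathcal A(W)$ is the residual sum of squares in excess of least squares. Exact arithmetic is assumed, with no numerical-rank truncation.

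### 2.2 Extraction schedules

A space $W$ can be enlarged in two ways.

- A *supervised step* $\mathsf S$ adds $g_W$.
- A *residual step* $\mathsf R$ adds a leading eigenvector of the compression of $\Sigma$ to $W^\perp$.

A *schedule* $u$ is a word in $\mathsf S$ and $\mathsf R$ of length $|u|<p$, executed from left to right starting at $\{0\}$. Write $W_u$ for the resulting space, and abbreviate its associated quantities as $\mathcal A(u)$, $\beta_u$ and $F_u$.

A schedule is *well defined* at $(\Sigma,c)$ if every supervised step adds a nonzero vector and every maximal run of residual steps ends at a positive eigengap. This is an open condition, under which $W_u$ depends continuously on $(\Sigma,c)$. Call $(\Sigma,c)$ *regular* if $\Sigma$ has simple eigenvalues and no eigenvector is orthogonal to $c$. Regular pairs are dense, and every schedule is well defined at them (Lemma A.1).

If $W=\mathcal E_b+\mathcal K_j$, then $g_W\in\mathcal E_b+\mathcal K_{j+1}$. Induction on $j$ shows that, for well-defined schedules,

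$$W_{\mathsf S^a\mathsf R^b}=\mathcal S(a,b),\qquad W_{\mathsf R^b\mathsf S^a}=\mathcal S_{\mathrm{app}}(a,b).$$

In particular, $\mathsf R^r$ is PCR and $\mathsf S^r$ is PLS.

### 2.3 The counting order

Let $n_k(u)$ be the number of letters $\mathsf S$ after position $k$ in $u$. Define

$$u\succeq v\quad\Longleftrightarrow\quad |u|\ge|v|\ \text{ and }\ n_k(u)\ge n_k(v)\ \text{ for all }k\ge0.$$

A schedule rises in this order when its supervised steps become more numerous or occur later. On words of length $r$, this is the lattice $M(r)$ studied by Stanley (1980).

## 3 Theoretical Properties

### 3.1 Exact ordering

The first main result shows that the counting order describes all universal comparisons of fit.

**Theorem 3.1** (Complete ordering of schedules)**.** *For schedules $u$ and $v$, the following are equivalent.*

1. *$u\succeq v$.*
2. *$\mathcal A(u)\le\mathcal A(v)$ for every pair $(\Sigma,c)$, in any dimension, at which both schedules are well defined.*
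3. *There is a finite $K$ such that $\mathcal A(u)\le K\mathcal A(v)$ for every regular pair.*

*If $u\succeq v$, then at every pair where both are well defined:*

*(a) $F_u-F_v$ is completely monotone, that is, $(-1)^k(F_u-F_v)^{(k)}(t)\ge0$ for all integers $k\ge0$ and all $t\ge0$;*

*(b) $\|\beta-\beta_u\|\le\|\beta-\beta_v\|$;*

*(c) if $|u|=|v|$, then $\theta_i(W_u)\ge\theta_i(W_v)$ for every $i$.*

Part (a) with $k=0$ orders the optimal ridge objectives at every penalty. Since $-F_W'(t)=\|\beta_W(t)\|^2$, the case $k=1$ gives $\|\beta_u(t)\|\ge\|\beta_v(t)\|$. By part (c), the better-fitting schedule retains less predictor variance. The proof is in Sections A.1–A.3.

**Corollary 3.2** (Position of SRDR)**.** *If $u$ has $a$ supervised and $b$ residual steps, then*

$$\mathsf R^{a+b}\ \preceq\ \mathsf S^a\mathsf R^b\ \preceq\ u\ \preceq\ \mathsf R^b\mathsf S^a\ \preceq\ \mathsf S^{a+b}.$$

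*In particular, whenever the eigengaps defining the two spaces are positive,*

$$\mathcal A\{\mathcal S_{\mathrm{app}}(a,b)\}\le\mathcal A\{\mathcal S(a,b)\}.$$

*Moreover, $\mathsf S^{a'}\mathsf R^{b'}\succeq\mathsf S^a\mathsf R^b$ if and only if $a'\ge a$ and $a'+b'\ge a+b$. For $a\ge1$, $\mathsf S^{a'}\mathsf R^{b'}\succeq\mathsf R^b\mathsf S^a$ if and only if $a'\ge a+b$.*

Thus $\mathcal A_{a,b}$ is nonincreasing in $a$, even though the SRDR spaces are not nested in $a$. The last statement says that no residual budget guarantees SRDR the fit of the appended space, even up to a constant factor, unless its Krylov order is at least $a+b$.

Table 1 illustrates the ordering in a case that can be checked by hand.

**Table 1** The four schedules of length two for $\Sigma=\mathrm{diag}(3,2,1)$ and $c=(1,1,1)^\top$.

| Schedule | Method | $\mathcal A(u)$ | $\lVert\beta_u\rVert^2$ | $\theta_1(W_u)$ |
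|---|---|---|---|---|
| $\mathsf{RR}$ | PCR | 1.000 | 0.361 | 1.000 |
| $\mathsf{SR}$ | SRDR | 0.230 | 0.900 | 1.423 |
| $\mathsf{RS}$ | Appended | 0.167 | 1.000 | 1.500 |
| $\mathsf{SS}$ | PLS | 0.033 | 1.260 | 2.000 |

### 3.2 Approximation rates

The second main result measures the gap between the two constructions in a standard model.

**Theorem 3.3** (Additive and multiplicative gains)**.** *Fix $\alpha,\delta>0$ and $K\ge1$. Suppose that $\lambda_j=j^{-\alpha}$ and that, in the eigenbasis of $\Sigma$,*

$$K^{-1}j^{-1-\delta}\le\lambda_j\beta_j^2\le Kj^{-1-\delta}\qquad(1\le j\le p).$$

*For every $a\ge1$ and $b\ge0$, and all sufficiently large $p$,*

$$\mathcal A\{\mathcal S(a,b)\}\asymp\big(b+a^{1+2/\alpha}\big)^{-\delta},\qquad \mathcal A\{\mathcal S_{\mathrm{app}}(a,b)\}\asymp\big\{(a+b)\,a^{2/\alpha}\big\}^{-\delta}.$$

*The implied constants depend only on $\alpha$, $\delta$ and $K$.*

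PCR with $m$ components has error of order $m^{-\delta}$ in this model. Up to constants, SRDR is therefore no more accurate than the better of PLS with $a$ components and PCR with $b$ components. In the appended space, the supervised directions multiply the value of the principal directions by $a^{2/\alpha}$. When $b\ge a^{1+2/\alpha}$, the ratio of the two errors has order $a^{2\delta/\alpha}$.

The upper bound at $b=0$ is the classical rate for conjugate gradients (Engl et al. 1996, Chapter 7). The proof of the theorem is in Section A.4.

### 3.3 Prediction risk

The ordering carries over to risk in three settings. In the third, the directions and coefficients are estimated from the same observations.

**Corollary 3.4** (Risk comparisons)**.** *Let $u\succeq v$ be well-defined schedules of length $r$.*

*(i) Suppose $X\sim N_p(0,\Sigma)$ and $Y=X^\top\beta+\epsilon$, with independent centered noise of variance $\sigma^2$. Fit least squares without an intercept on the population space, using $n>r+1$ independent observations. The expected prediction risk is no larger for $W_u$ than for $W_v$.*

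*(ii) For two Gaussian classes with a common nonsingular covariance, the Bayes error after projection on the population space $W_u$ is no larger than that for $W_v$.*

*(iii) Let $X_c$ be fixed, with rank $m>r$ and distinct nonzero singular values. Let $y=X_c\beta_0+\epsilon$, where $\epsilon\sim N(0,\sigma^2I)$ and $\beta_0\sim N\{0,\zeta\sigma^2(X_c^\top X_c)^+\}$ are independent. If $\widehat y_u$ is the fit from the sample version of $u$, then*

$$\mathbb E\|\widehat y_u-X_c\beta_0\|^2\le\mathbb E\|\widehat y_v-X_c\beta_0\|^2\qquad\text{for }\zeta\ge1,$$

*and the reverse inequality holds for $0\le\zeta\le1$.*

*Remark 3.5* (What the ordering does and does not imply). Part (iii) uses the prior of Zellner (1986), in which $\zeta$ is the signal-to-noise ratio per direction. It shows that closer fit is harmful when noise dominates. SRDR shrinks most among the schedules with its step counts, and is then the best of them. No ordering of test risk at a fixed coefficient vector is claimed for estimated directions.

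### 3.4 Multivariate responses

For a cross-covariance matrix $C\in\mathbb R^{p\times2}$, define both constructions using the block Krylov space $\mathrm{col}[C,\dots,\Sigma^{a-1}C]$. Let $\mathcal A$ be the sum of the errors for the two responses.

**Proposition 3.6** (No comparison for two responses)**.** *For every $a,b\ge1$, the ratio $\mathcal A\{\mathcal S_{\mathrm{app}}(a,b)\}/\mathcal A\{\mathcal S(a,b)\}$ takes arbitrarily large and arbitrarily small values on two-response problems in which both spaces have dimension $2a+b$.*

In the example favoring SRDR, the appended space spends principal directions on a response that is already almost perfectly fitted. Overlap can thus make the appended space fit worse than SRDR, but only when there is more than one response. Corollary 3.4 and Proposition 3.6 are proved in Section A.5.

## 4 Discussion

For one response, the order of extraction determines an exact trade-off. Moving a supervised step past a later residual step improves the fit and reduces coefficient error. It also increases the coefficient norm and every residual eigenvalue. SRDR and the appended space are the two ends of this trade-off for given $(a,b)$.

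The case for deflating first must therefore rest on stronger shrinkage, on several responses, or on a learner that uses variance directly. The quadratic discriminant experiments of Zhong et al. (2026) are of the last kind. For linear approximation of a single response, the appended space is always at least as good. It also needs only one principal component decomposition for the whole tuning grid, whereas SRDR needs one for each $a$.

The results concern fixed schedules and do not cover cross-validated selection. For several responses, Proposition 3.6 settles the comparison of the two constructions, but the full order on block schedules is not determined here.

## Appendix A Technical results and proofs

In Sections A.1 and A.2, the pair $(\Sigma,c)$ is regular.

### A.1 Schedules as rational Krylov spaces

For $\omega\in[0,\infty)^r$ with $0\le r\le p$, define

$$d_\omega(x)=\prod_{j=1}^r(1-\omega_jx),\qquad V(\omega)=\{z:\ d_\omega(\Sigma)z\in\mathcal K_r\}.$$

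This is the rational Krylov space with poles $1/\omega_j$, written so that a pole may equal an eigenvalue. It is unchanged by permuting $\omega$. Part (iii) below is the usual residual formula for such spaces; see Güttel (2013) and Lin (2021).

**Lemma A.1** (Rational representation)**.** *The space $V=V(\omega)$ has dimension $r$ and depends smoothly on $\omega$. If $r<p$, the following hold.*

*(i) $V\subset V(\omega,\nu)$ for every $\nu\ge0$.*

*(ii) $V+\Sigma V+\mathrm{span}(c)\subset V(\omega,0)$.*

*(iii) Let $\rho_1\ge\dots\ge\rho_r$ be the eigenvalues of the compression of $\Sigma$ to $V$, and put $N_V(x)=\prod_j(1-x/\rho_j)$. Then*

$$d_\omega(\Sigma)g_V=N_V(\Sigma)c\ne0,\qquad g_V(t)=\gamma_V(t)g_V,\qquad \gamma_V(t)=\prod_{j=1}^r\frac{1+\omega_jt}{1+t/\rho_j}.$$

*(iv) If $B$ is the compression of $\Sigma$ to $V^\perp$, then $(B,g_V)$ is regular.*

*(v) A supervised step takes $V$ to $V(\omega,0)$. A residual step takes it to $V(\omega,1/\theta_1(V))$.*

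*Proof* By definition, $V^\perp=d_\omega(\Sigma)\mathcal K_r^\perp$. The kernel of $d_\omega(\Sigma)$ is spanned by at most $r$ eigenvectors. A polynomial of degree less than $r$ can vanish at all but any chosen one of their eigenvalues. By regularity, no nonzero vector in this kernel is orthogonal to $\mathcal K_r$. Hence $d_\omega(\Sigma)$ is injective on $\mathcal K_r^\perp$, which gives the dimension and smoothness.

Parts (i) and (ii) follow from $\mathcal K_r+\Sigma\mathcal K_r\subset\mathcal K_{r+1}$ and $d_\omega(\Sigma)c\in\mathcal K_{r+1}$.

For (iii), first suppose $d_\omega(\Sigma)$ is invertible. Then $V$ is the ordinary Krylov space of order $r$ generated by $\tilde c=d_\omega(\Sigma)^{-1}c$. Thus $g_V(t)=f_t(\Sigma)\tilde c$ for a polynomial $f_t$ of degree at most $r$ with $f_t(-t)=d_\omega(-t)$. Since $g_V(t)\perp V$, $f_t$ is a multiple of the $r$th Lanczos polynomial, which is the characteristic polynomial of the compression to $V$. Therefore

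$$f_t=\frac{d_\omega(-t)}{N_V(-t)}\,N_V.$$

This proves the identities, and continuity extends them to all $\omega$. Regularity and $r<p$ give $N_V(\Sigma)c\neq0$.

Parts (ii) and (iii) now imply

$$V(\omega,0)=V\oplus\mathrm{span}(g_V).\tag{1}$$

An eigenvector of $B$ orthogonal to $g_V$ would be orthogonal to $\Sigma V$ and to $c$. It would then be an eigenvector of $\Sigma$ orthogonal to $c$, which is impossible. A multiple eigenvalue of $B$ would supply such an eigenvector. This proves (iv).

The first claim of (v) is (1). For the second, if $Bz=\theta z$, then $(I-\Sigma/\theta)z\in V$. Hence $z\in V(\omega,1/\theta)$, and the dimensions agree. □

### A.2 Monotonicity in the poles

Call $\omega$ *admissible* if

$$0\le\omega_j\le1/\theta_1\{V(\omega_1,\dots,\omega_{j-1})\}\qquad\text{for all }j.$$

By Lemma A.1(v), each schedule $u$ has an admissible sequence $\omega(u)$ with $W_u=V\{\omega(u)\}$.

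Suppose $\omega$ is admissible and $0\le\omega'\le\omega$ coordinatewise. The Courant–Fischer theorem gives $\omega_j\le1/\lambda_j$. It also gives $\rho_j\le\lambda_j$ for the compression to $V(\omega')$, so $\omega_j'\rho_j\le1$. Each factor

$$\frac{1+\omega_j't}{1+t/\rho_j}=\omega_j'\rho_j+\frac{1-\omega_j'\rho_j}{1+t/\rho_j}$$

is therefore completely monotone. Products preserve this property, so

$$\gamma_{V(\omega')}\ \text{is completely monotone.}\tag{2}$$

**Proposition A.2** (Pole comparison)**.** *Let $\omega$ be admissible, of length $1\le r<p$.*

*(i) If $0\le\omega'\le\omega$, then (a)–(c) of Theorem 3.1 hold with $V(\omega')$ in place of $W_u$ and $V(\omega)$ in place of $W_v$.*

*(ii) Statements (a) and (b) hold with $V(\omega)$ in place of $W_u$ and $V(\omega_1,\dots,\omega_{r-1})$ in place of $W_v$.*

*Proof* For (i), lower the coordinates one at a time, from the last to the first. When coordinate $j$ is being changed, put

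$$U=V(\omega_1,\dots,\omega_{j-1},\omega'_{j+1},\dots,\omega'_r),$$

and let $V_\nu$ be the space obtained by inserting $\nu\in[\omega'_j,\omega_j)$ in position $j$. Because $U$ contains $V(\omega_1,\dots,\omega_{j-1})$, admissibility gives $\nu\theta_1(U)<1$. It suffices to prove monotonicity in $\nu$ on this range, since the endpoint follows by continuity. A dot denotes $\partial/\partial\nu$.

*Step 1: block form.* Let $e=g_U/\|g_U\|$. By Lemma A.1(ii) and (1), relative to $U\oplus U^\perp$,

$$\Sigma=\begin{pmatrix}T&he^\top\\ eh^\top&B\end{pmatrix}$$

for some $h\in U$. Define $z\in U^\perp$ and $\mu>0$ by

$$(I-\nu B)z=\mu e,\qquad e^\top z=1.\tag{3}$$

Then $(I-\nu\Sigma)z\in U\oplus\mathrm{span}(e)$. By (1), this implies $z\in V_\nu$, and so $V_\nu=U\oplus\mathrm{span}(z)$.

The vector $z-(T+tI)^{-1}h$ is $(\Sigma+tI)$-orthogonal to $U$. Its squared norm in that inner product is

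$$D(t)=z^\top(B+tI)z-h^\top(T+tI)^{-1}h>0.$$

Since $g_U(t)=\|g_U(t)\|e$, it follows that

$$\beta_{V_\nu}(t)=\beta_U(t)+\frac{\|g_U(t)\|}{D(t)}\{z-(T+tI)^{-1}h\},\qquad F_{V_\nu}(t)=F_U(t)+\frac{\|g_U(t)\|^2}{D(t)}.\tag{4}$$

Write $D=D(0)$. The number $D(t)/\|z\|^2$ is the Schur complement of $T+tI$ in the compression of $\Sigma+tI$ to $V_\nu$. Hence $D(t)=D\,N_{V_\nu}(-t)/N_U(-t)$, and Lemma A.1(iii) gives

$$\frac{\|g_U(t)\|}{D(t)}=\frac{\|g_U\|}{D}\,\frac{\gamma_{V_\nu}(t)}{1+\nu t}.\tag{5}$$

*Step 2: complete monotonicity.* We have $e^\top\dot z=0$. Multiplying the first equation of (3), and then its derivative, by $\dot z^\top$ yields

$$\dot z^\top z=\nu\,\dot z^\top Bz,\qquad \dot z^\top Bz=\dot z^\top(I-\nu B)\dot z\ge0.\tag{6}$$

Thus $\dot D\ge0$ and $\dot D(t)=(1+\nu t)\dot D$. By (4) and (5),

$$-\frac{\partial}{\partial\nu}F_{V_\nu}(t)=\frac{\dot D\,\|g_U\|^2}{D^2}\,\frac{\gamma_{V_\nu}(t)^2}{1+\nu t}.$$

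The right side is completely monotone in $t$ by (2). Integrating over $\nu$ proves (a).

*Step 3: coefficient error.* Put

$$M=z^\top Bz,\qquad M_*=(e^\top B^{-1}e)^{-1},\qquad z_*=M_*B^{-1}e,\qquad D_*=M_*-h^\top T^{-1}h.$$

The vector $z_*$ minimizes the quadratic form of $B$ subject to unit inner product with $e$, so $M_*\le M$. Also $\Sigma(z_*-T^{-1}h)=D_*e$, and $D_*$ is the squared $\Sigma$-norm of $z_*-T^{-1}h$. Consequently

$$0<D_*\le D,\qquad \frac{M}{M_*}\le\frac{D}{D_*},\qquad \beta=\beta_U+\frac{\|g_U\|}{D_*}(z_*-T^{-1}h).$$

Together with (4), this gives

$$\frac{\|\beta-\beta_{V_\nu}\|^2}{\|g_U\|^2}=\|T^{-1}h\|^2\Big(\frac1{D_*}-\frac1D\Big)^2+\Big\|\frac{z_*}{D_*}-\frac zD\Big\|^2.\tag{7}$$

The first term is nondecreasing in $\nu$. The derivative of the second is

$$\frac2D\left\{\frac{z^\top\dot z}{D}-\frac{z_*^\top\dot z}{D_*}+\frac{\dot D}{D}\Big(\frac{z_*^\top z}{D_*}-\frac{\|z\|^2}{D}\Big)\right\}.\tag{8}$$

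Work in an eigenbasis of $B$, with eigenvalues $\theta_i$. Let $\Theta$ take the value $\theta_i$ with probability $e_iz_i=\mu e_i^2/(1-\nu\theta_i)$, and put $\psi(x)=x/(1-\nu x)$. Since $\psi$ increases on $(0,\theta_1]$, we have $\mathrm{Cov}\{\Theta^{-1},\psi(\Theta)\}\le0$. Now $z_*^\top z=M_*\mathbb E\,\Theta^{-1}$ and $M=\mu\,\mathbb E\,\psi(\Theta)$. Therefore

$$z_*^\top\dot z=M_*\,\mathrm{Cov}\{\Theta^{-1},\psi(\Theta)\}\le0$$

and

$$\|z\|^2=\mu\,\mathbb E\{\Theta^{-1}\psi(\Theta)\}\le\frac{M}{M_*}z_*^\top z\le\frac{D}{D_*}z_*^\top z.\tag{9}$$

With (6), these show that all three terms in (8) are nonnegative. This proves (b).

*Step 4: residual eigenvalues.* This step follows Markov's argument for the monotonicity of zeros (Szegő 1975, Section 6.12). By Lemma A.1(iv), the $\theta_i$ are distinct and every $e_i$ is nonzero. The residual eigenvalues of $V_\nu$ are therefore the zeros of

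$$\Phi(x)=\sum_i\frac{e_i^2}{(1-\nu\theta_i)^2(\theta_i-x)}.$$

There is one in each interval $(\theta_{i+1},\theta_i)$, where $\Phi'>0$. At a zero,

$$\dot\Phi(x)=2\sum_i\frac{e_i^2}{(1-\nu\theta_i)^2}\,\frac{\psi(\theta_i)-\psi(x)}{\theta_i-x}>0.$$

Each zero thus decreases with $\nu$. This proves (c) and completes (i).

For (ii), apply Steps 1 and 3 with $U=V(\omega_1,\dots,\omega_{r-1})$ and $0\le\nu<1/\theta_1(U)$. By (4) and (5), $F_{V_\nu}(t)-F_U(t)$ is a positive multiple of $\gamma_U(t)\gamma_{V_\nu}(t)/(1+\nu t)$. This is completely monotone by (2).

By (9) and $D\ge D_*$, the right side of (7) is at most

$$\frac{\|T^{-1}h\|^2+\|z_*\|^2}{D_*^2}=\frac{\|\beta-\beta_U\|^2}{\|g_U\|^2}.$$

Continuity covers $\nu=1/\theta_1(U)$. □

### A.3 Proof of the exact ordering

*Proof of Theorem 3.1* We first show that $u\succeq v$ implies (a)–(c), and hence statement 2. By continuity, it suffices to treat regular pairs.

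Suppose $\omega$ is admissible and $0\le\omega'\le\omega$. Apply the same step to $V(\omega)$ and $V(\omega')$. A supervised step appends $0$ to both sequences. A residual step appends $1/\theta_1\{V(\omega)\}$ and $1/\theta_1\{V(\omega')\}$, and the latter is no larger by Proposition A.2(i). The hypothesis on the two sequences is therefore preserved under any common suffix of steps.

Now let $w$ be any prefix. The sequence for $w\mathsf S$ is coordinatewise at most that for $w\mathsf R$. The sequences for $w\mathsf{RS}$ and $w\mathsf{SR}$ are, after permuting the former,

$$\big(\omega(w),\,0,\,1/\theta_1(W_w)\big)\quad\text{and}\quad\big(\omega(w),\,0,\,1/\theta_1(W_{w\mathsf S})\big).$$

The first is at most the second because $W_w\subset W_{w\mathsf S}$. Hence each of the replacements

$$\mathsf R\to\mathsf S,\qquad \mathsf{SR}\to\mathsf{RS},$$

made anywhere in a schedule, yields (a)–(c) with the new schedule in the role of $u$.

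If $u\succeq v$ and $|u|=|v|$, the $i$th letter $\mathsf S$ from the right occurs at least as late in $u$ as in $v$. Move the letters $\mathsf S$ of $v$ to those positions, beginning with the last, and then create the remaining ones. This turns $v$ into $u$ using only the two replacements. If $|u|>|v|$, first extend $v$ with letters $\mathsf R$. The counts $n_k(v)$ do not change, and Proposition A.2(ii) applies to each extension.

Statement 2 clearly implies statement 3. It remains to refute statement 3 when $u\not\succeq v$. If $|u|<|v|$, set $k=|v|$. Otherwise choose $k$ with $n_k(u)<n_k(v)$. In both cases put $s=n_k(v)$. Let $\Sigma$ be diagonal with distinct entries, in three groups:

| Group | Size | Eigenvalues | Entries of $c$ |
|---|---|---|---|
| 1 | $k$ | in $(3,4)$ | $1$ |
| 2 | $\lvert u\rvert+\lvert v\rvert+1$ | in $(2,3)$ | $0$ |
| 3 | $s$ | in $(0,1)$ | $\varepsilon$ |

Let $E$ be the coordinate space of groups 1 and 3. For $\varepsilon>0$, the restriction of $(\Sigma,c)$ to $E$ is regular. Supervised steps always act in $E$. Before step $j\le k$, the largest residual eigenvalue within $E$ is at least $\lambda_j>3$. Hence the first $k$ steps of any schedule act in $E$.

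At $\varepsilon=0$, any $k$ initial steps are well defined and span group 1. By continuity, for small $\varepsilon>0$ all residual eigenvalues within $E$ are below $2$ after $k$ steps. They cannot increase afterwards, so all later residual steps act in group 2.

Thus $v$ takes exactly $k+s=\dim E$ steps in $E$, while $u$ takes fewer. By Lemma A.1 applied within $E$, both schedules are well defined and

$$\mathcal A(v)=0<\mathcal A(u).$$

Along regular pairs converging to this one, $\mathcal A(u)/\mathcal A(v)\to\infty$. □

*Proof of Corollary 3.2* The counts

$$n_k(\mathsf S^a\mathsf R^b)=(a-k)_+,\qquad n_k(\mathsf R^b\mathsf S^a)=\min\{a,(a+b-k)_+\}$$

are the smallest and largest possible for a word with these letters. All the order relations follow from these formulas. If a supervised step of either schedule produces the zero vector, then $\beta\in\mathcal K_a+\mathcal E_b$ and the error inequality is immediate. Otherwise Theorem 3.1 applies. □

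### A.4 Proof of the approximation rates

*Proof of Theorem 3.3* The pair is regular. Put $w_j=\lambda_j\beta_j^2$ and $\eta=\delta/\alpha$, and take $p$ large enough to include all indices used below. Summing the weights gives

$$\sum_{\lambda_j\le x}w_j\lesssim x^\eta\qquad(x>0).\tag{10}$$

If $x\le1$ and $\alpha x^{1+1/\alpha}\le\ell\le x/2$, the interval $[x-\ell,x]$ contains at least $\ell x^{-1-1/\alpha}/(2\alpha)$ eigenvalues. Each has weight of order $x^{\eta+1/\alpha}$, so

$$\sum_{x-\ell\le\lambda_j\le x}w_j\gtrsim\ell\,x^{\eta-1}.\tag{11}$$

For $L>0$, define the polynomial $k_n$ of degree $n$ by

$$k_n(L\sin^2\phi)=\frac{\sin\{(2n+1)\phi\}}{(2n+1)\sin\phi}.$$

It satisfies $k_n(0)=1$ and $k_n(x)^2\le\min[1,L/\{(2n+1)^2x\}]$ on $(0,L]$. Finally, the definition of the appended space gives

$$\mathcal A(\mathsf R^b\mathsf S^a)=\min\Big\{\sum_{j>b}w_jf(\lambda_j)^2:\ \deg f\le a,\ f(0)=1\Big\}.\tag{12}$$

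*Step 1: upper bound for the appended space.* Fix an integer $m>\eta$. Put $a_0=\lfloor a/2\rfloor$, $n=\lfloor a/(2m)\rfloor$ and $L=\lambda_{b+a_0+1}$. In (12), take

$$f(x)=k_n(x)^m\prod_{j=b+1}^{b+a_0}(1-x/\lambda_j).$$

With $x_0=L/(2n+1)^2$, the error is at most $\sum_jw_j\min(1,x_0/\lambda_j)^m$. Dyadic summation using (10) bounds this by a constant times $x_0^\eta$. Since $x_0\asymp(a+b)^{-\alpha}a^{-2}$, this is the required bound.

*Step 2: lower bound for the appended space.* Let $f$ be any polynomial allowed in (12). Put $L=\{M(a+b)\}^{-\alpha}\le\lambda_{b+1}$, where the constant $M\ge1$ is chosen below. Define

$$H(x)=f(x)k_a(x)(1-x/L)^{6a}.$$

The last factor keeps the maximum away from $L$, as in the theory of incomplete polynomials (Lorentz 1977). Indeed, let $H_0=\max_{[0,L/2]}|H|\ge1$. Then $|fk_a|\le2^{6a}H_0$ on $[0,L/2]$. Chebyshev's bound on polynomial growth outside an interval gives $|fk_a|\le6^{2a}2^{6a}H_0$ on $[0,L]$. Hence $|H|\le(36/64)^aH_0$ on $[3L/4,L]$.

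The trigonometric polynomial $H(L\sin^2\phi)$ has degree at most $16a$, and it therefore attains its maximum modulus at some $\phi_0\in[0,\pi/3]$. By Bernstein's inequality, its modulus is at least $1/2$ on $[\phi_0,\phi_1]$, where $\phi_1=\phi_0+1/(32a)$.

Put $x=L\sin^2\phi_1\gtrsim L/a^2$. The image of $[\phi_0,\phi_1]$ has length

$$L\sin(\phi_1+\phi_0)\sin(\phi_1-\phi_0)\gtrsim\sqrt{xL}/a.$$

It therefore contains $[x-\ell,x]$ with $\ell=c_0\sqrt{xL}/a\le x/2$, for a small absolute constant $c_0$. On this interval, the bound on $k_a$ gives $f^2\gtrsim a^2x/L$.

We have $\ell\ge c_0x/a$ and $x^{1/\alpha}\le1/(Ma)$. Thus (11) applies once $M\ge\alpha/c_0$, and

$$\sum_{j>b}w_jf(\lambda_j)^2\gtrsim\frac{a^2x}{L}\,\ell\,x^{\eta-1}=c_0\,\frac{a\,x^{\eta+1/2}}{\sqrt L}\gtrsim\Big(\frac L{a^2}\Big)^\eta.$$

This matches Step 1.

*Step 3: upper bound for SRDR.* We have $\mathsf S^a\mathsf R^b\succeq\mathsf S^a$ and $\mathsf S^a\mathsf R^b\succeq\mathsf R^{a+b}$. Theorem 3.1 and Step 1 with $b=0$ give

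$$\mathcal A(\mathsf S^a\mathsf R^b)\lesssim\min\{a^{-\delta(1+2/\alpha)},(a+b)^{-\delta}\}\asymp(b+a^{1+2/\alpha})^{-\delta}.$$

*Step 4: the PLS polynomial.* This step uses an argument of Nemirovskii (1986). Let $\sigma_1\ge\dots\ge\sigma_a$ be the eigenvalues of the compression to $\mathcal K_a$. Put $f(x)=\prod_i(1-x/\sigma_i)$ and $\kappa=\sum_i1/\sigma_i$.

By Lemma A.1(iii), $g_{\mathcal K_a}=f(\Sigma)c$. This vector is orthogonal to $\mathcal K_a$, and $f(x)/(\sigma_a-x)$ is a polynomial of degree $a-1$. Hence $\sum_jw_j\lambda_jf(\lambda_j)^2/(\sigma_a-\lambda_j)=0$, and

$$\mathcal A(\mathsf S^a)=\sum_j\frac{w_jf(\lambda_j)^2}{1-\lambda_j/\sigma_a}\le\sum_{\lambda_j<\sigma_a}w_jf(\lambda_j)\le\sum_jw_je^{-\kappa\lambda_j}\lesssim\kappa^{-\eta}.$$

The last inequality follows from (10). Comparing with Step 2 at $b=0$ gives $\kappa\lesssim a^{\alpha+2}$.

*Step 5: lower bound for SRDR.* The case $b=0$ is covered by Step 2. Let $b\ge1$, $r=a+b$, $W=\mathcal S(a,b)$ and $\theta_j=\theta_j(\mathcal K_a)$. Interlacing gives $\theta_b\ge\lambda_r$.

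The compression to $W$ has diagonal blocks with spectra $\{\sigma_i\}$ and $\{\theta_1,\dots,\theta_b\}$. List these numbers together as $\mu_1\ge\dots\ge\mu_r$. Since $\Sigma\mathcal K_a\subset\mathcal K_{a+1}$, the off-diagonal block has rank at most one. The symmetric off-diagonal part therefore has at most one negative eigenvalue. By Weyl's inequality, the eigenvalues of the compression satisfy $\rho_j\ge\mu_{j+1}$ for $j<r$.

For $0\le x<\mu_r$, it follows that $\prod_{j<r}(1-x/\rho_j)\ge\prod_{j\le r}(1-x/\mu_j)$. On this range, the function $\varphi(x)=N_W(x)/\prod_{j\le b}(1-x/\theta_j)$ thus satisfies

$$|\varphi(x)|\ge|1-x/\rho_r|\,f(x)\ge|1-x/\rho_r|\,(1-\kappa x).$$

By Lemma A.1(iii) and (v),

$$\mathcal A(W)\ge\sum_{\lambda_j<\mu_r}w_j\varphi(\lambda_j)^2.$$

Let $x_1=c_1\min(1/\kappa,\lambda_r)$ with $c_1=\min\{1/2,(2\alpha)^{-\alpha}\}$. Then $x_1<\mu_r$, because $\sigma_a\ge1/\kappa$ and $\theta_b\ge\lambda_r$. If $\rho_r\le x_1/4$, then $|\varphi|\ge1/4$ on $[x_1/2,x_1]$. Otherwise $|\varphi|\ge1/4$ on $[x_1/16,x_1/8]$. In either case, (11) and Step 4 give

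$$\mathcal A(W)\gtrsim x_1^\eta\gtrsim(b+a^{1+2/\alpha})^{-\delta}.\qquad\square$$

### A.5 Risk comparisons and two responses

*Proof of Corollary 3.4* (i) Under these assumptions, the expected excess risk on a fixed $r$-dimensional space $W$ is

$$\mathcal A(W)+\{\sigma^2+\mathcal A(W)\}\frac r{n-r-1}$$

(Zhong et al. 2026, Corollary C.10). This increases with $\mathcal A(W)$.

(ii) Let $\pi$ be the product of the class probabilities, $\mu$ the difference of the means, and $\Sigma_0$ the common covariance. Then $c=\pi\mu$ and $\Sigma=\Sigma_0+\pi\mu\mu^\top$. Let $\Delta_W$ be the Mahalanobis distance between the projected classes. The Sherman–Morrison formula gives

$$F_W(0)=\frac{\pi^2\Delta_W^2}{1+\pi\Delta_W^2}.$$

Hence $\Delta_{W_u}\ge\Delta_{W_v}$, and the Bayes error is nonincreasing in this distance.

(iii) The sample pair is almost surely regular on the row space. Let $\Pi$ project onto $\mathrm{col}(X_c)$. Then $\mathbb E(X_c\beta_0\mid y)=\{\zeta/(1+\zeta)\}\Pi y$ and $y^\top\widehat y_u=\|\widehat y_u\|^2=nF_u(0)$. Consequently

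$$\mathbb E\|\widehat y_u-X_c\beta_0\|^2=\zeta\sigma^2m-\frac{\zeta-1}{\zeta+1}\,n\,\mathbb EF_u(0).$$

Theorem 3.1 gives $F_u(0)\ge F_v(0)$ almost surely. □

*Proof of Proposition 3.6* Take a direct sum of two regular scalar problems, with one response in each. The block Krylov space is the direct sum of their Krylov spaces.

For a small ratio, let the first problem have $\mathcal A(\mathsf R^b\mathsf S^a)/\mathcal A(\mathsf S^a\mathsf R^b)$ arbitrarily small. Such problems exist by Theorem 3.1, since $\mathsf S^a\mathsf R^b\not\succeq\mathsf R^b\mathsf S^a$. Let the second have dimension $a$ and spectrum below that of the first. The second response is fitted exactly, and both constructions use all $b$ principal directions in the first problem.

For a large ratio, let the first problem have dimension $a+b$ and spectrum in $(2,3)$. Give the second $a$ eigenvalues in $(3,4)$ with cross-covariances $1$, and $a$ eigenvalues in $(0,1)$ with cross-covariances $\varepsilon$. As $\varepsilon\to0$, its Krylov space converges to its leading $a$-dimensional eigenspace. Its error is positive and tends to zero, and its residual eigenvalues fall below $2$. The $b$ residual directions of SRDR then complete the first problem, so the total SRDR error tends to zero.

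The appended space uses $\min(a,b)\ge1$ principal directions in the second problem. Its part in the first problem has dimension less than $a+b$ and does not depend on $\varepsilon$. By Lemma A.1(iii), its error there is a positive constant. In both examples, Lemma A.1 shows that each construction has dimension $2a+b$. □
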